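\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\closedefi}{\hfill$\bullet$}
\newcommand{\model}{\mathcal{M}}
\newcommand{\CF}{\overrightarrow{\mathcal{C}}}
\newcommand{\CB}{\overleftarrow{\mathcal{C}}}
\newcommand{\level}{\mathtt{level}}
\newcommand{\link}{\mathtt{link}}
\newcommand{\rt}{\mathtt{root}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\Old}{\mathtt{Old}}
\newcommand{\New}{\mathtt{New}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On the Memory Needed for Bisimilarity]{On the Memory Needed for
Bisimilarity of Images and Planar Closure Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
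Minimising a spatial model by partition refinement takes memory at least
proportional to its number~$n$ of points. We show that polynomial time can
be achieved with far less, when the model is given as read-only input. For
every $\eps>0$, the minimal model can be computed deterministically in time
$n^{O(1/\eps)}$, with $O(n^{1/2+\eps})$ bits of working memory for planar
closure models and $O(n^{1-1/d+\eps})$ bits for $d$-dimensional images. This
holds for CM- and CMC-bisimilarity and, when adjacency is symmetric, for
CoPa-bisimilarity, whatever the size of the minimal model. Three further
results mark the limits of such algorithms. (i)~CoPa-bisimilarity is
P-complete on symmetric planar models and on two-dimensional images with
8-adjacency. On these images, polynomial time with a memory exponent
below~$1/2$ would let circuits with $m$ gates be evaluated in polynomial
time with $m^{1-\Omega(1)}$ memory. (ii)~Listing the classes of such an
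image requires a time--memory product of $\Omega(n^2/\log^2 n)$.
(iii)~Divergence-blind stuttering equivalence, the forward-only counterpart
of CoPa-bisimilarity, is P-complete already on planar Kripke structures of
path-width at most three.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A digital image can be read as a model of modal logic. Its pixels are the
points, their colours give the valuation, and adjacency gives a closure
operator. Spatial model checking evaluates formulas on such \emph{closure
models}. Since they often have many millions of points, one would like to
replace them by smaller models that satisfy the same formulas.

Ciancia, Latella, Massink and de Vink~\cite{CLMV25} provide the equivalences
needed for this. CM-bisimilarity compares the neighbourhoods of two points.
CMC-bisimilarity does so in both directions of the adjacency relation.
CoPa-bisimilarity compares paths in both directions and disregards how long
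a path stays among equivalent points. Each of the three agrees with the
equivalence induced by a spatial logic. In discussing their experiments,
these authors single out memory, rather than running time, as their main
concern.

This leaves a difficulty. The minimal model may be small, but computing it
appears to need as much memory as the original. The current
method~\cite{CGL26} translates the model into a transition system and
applies partition refinement, which records a block for every
state~\cite{PT87,GJKW17}. Can a model be minimised, in polynomial time, by a
machine that is able to read it but has far less than one bit of memory per
point?

In this paper we show that it can, for images and for planar models. For an
image with $n$ points, the memory we need exceeds the size of a single row,
or of a single slice in higher dimensions, only by a factor~$n^\eps$.

For reachability, bounds of this kind are obtained by cutting the graph into
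pieces, remembering one bit for each point on the cuts, and recomputing the
pieces when needed~\cite{AD11,INP13}. Bisimilarity is a property of
\emph{pairs}, and the two points of a pair can lie anywhere. Even if only
$\sqrt n$ points lie on the cuts, about $n^{3/2}$ pairs involve one of them.
It does not help to remember only the pairs that lie entirely on the cuts,
because a point on a cut has to be compared with points inside the pieces.

Our solution uses the fact that the successive approximations of
bisimilarity are nested equivalence relations. For a point $y$ outside a
piece, we remember a single point that stays equivalent to $y$ for as many
rounds as possible, together with that number of rounds. This point is taken
from the piece or from the outside points already recorded. The two numbers
give the position of $y$ relative to the piece in \emph{every} round. They
can be updated from one round to the next, and they suffice to replay the
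whole refinement inside the piece. The replay is a smaller problem of the
same kind, so it can be done recursively.

\medskip\noindent\emph{Contributions.} Throughout, the input is read-only
and the output is write-only.
\begin{itemize}
\item We compute the minimal model in time $n^{O(1/\eps)}$, with memory
  $O(n^{1/2+\eps})$ for planar models and $O(n^{1-1/d+\eps})$ for
  $d$-dimensional images (Theorem~\ref{thm:main}). This covers CM- and
  CMC-bisimilarity, and CoPa-bisimilarity for symmetric adjacency. It is an
  instance of a general theorem on refinement procedures for graphs with
  small, efficiently computable separators (Theorem~\ref{thm:general}).
\item We prove that CoPa-bisimilarity is P-complete on two-dimensional
  images with 8-adjacency (Theorem~\ref{thm:images}). The exponent $1/2$
  cannot be lowered there unless circuits with $m$ gates can be evaluated in
  polynomial time with memory $m^{1-\Omega(1)}$. All three bisimilarities
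  are P-complete on symmetric planar models (Theorem~\ref{thm:planar}).
\item We show, unconditionally, that a polynomial saving of memory costs a
  polynomial factor in time when the CoPa-classes of an image are to be
  listed one after another (Proposition~\ref{prop:tradeoff}).
\item We prove that divergence-blind stuttering equivalence is P-complete on
  planar Kripke structures of path-width at most three
  (Theorem~\ref{thm:dbs}). Small separators are therefore unlikely to give
  comparable bounds for this equivalence.
\end{itemize}
The degree of our polynomial is large, and we make no claim of practical
efficiency. CoPa-bisimilarity on non-symmetric models is not covered.

\medskip\noindent\emph{Further related work.} Bisimilarity of finite systems
is P-complete~\cite{BGS92}. Ganardi, G\"oller and Lohrey~\cite{GGL18} study
restricted classes of graphs. They show, among other things, that
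bisimilarity of trees is decidable in logarithmic space and that simulation
is P-complete for bounded path-width. We know of no earlier polynomial-time
algorithm for bisimilarity on images or planar graphs that uses memory
$n^{1-\Omega(1)}$.

The closest algorithmic work concerns paths. Memory $O(n^{1/2+\eps})$ in
polynomial time was achieved by Asano and Doerr~\cite{AD11} for shortest
paths in grids, and by Imai et al.~\cite{INP13} for planar reachability. We
take from them the recursion of constant depth over separators, and we use
the separator algorithm of~\cite{INP13}. Recursion over pairs of blocks of
vertices occurs in~\cite{BBRS98}. Our summaries adapt Sibson's pointer
representation of a hierarchical clustering~\cite{Sib73}; the difference is
that points inside a piece get no pointers, and their relations are
recomputed. The parity gadget in Theorem~\ref{thm:images} is that of Cai,
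F\"urer and Immerman~\cite{CFI92}, used to simulate gates as in Grohe's
work~\cite{Gro99}.

\medskip\noindent\emph{Structure.} Section~\ref{sec:prelim} fixes the
definitions. Section~\ref{sec:summaries} introduces summaries, and
Section~\ref{sec:algorithm} gives the algorithm. The lower bounds are in
Section~\ref{sec:lower}, and stuttering equivalence is treated in
Section~\ref{sec:dbs}. Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[a;b]$ for the set of integers from $a$ to $b$. Graphs are finite
and undirected. The subgraph of $G$ induced by $U$ is $G[U]$, and $N[x]$
consists of $x$ and its neighbours. A finite set of proposition letters is
fixed; three letters suffice for all our lower bounds.

\begin{defi}[Model]
A \emph{model} $\model$ consists of a finite set $X$ of points, a relation
$R\subseteq X\times X$, and a \emph{colour} for each point, namely the set
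of letters that hold there. We put
\[
\CF(x)=\{x\}\cup\{y\mid xRy\},\qquad \CB(x)=\{x\}\cup\{y\mid yRx\}.
\]
The \emph{graph of} $\model$ joins distinct points $x,y$ when $xRy$ or
$yRx$. The model is \emph{symmetric} if $R$ is symmetric, and \emph{planar}
if its graph is planar.\closedefi
\end{defi}

These are the finite quasi-discrete closure models of~\cite{CLMV25}. The
number of points is denoted by $n$. We assume that $n\ge2$ and that the
points are numbered.

\begin{defi}[Image]
For fixed $d$, a \emph{$d$-dimensional image} is a model with
$X=[1;n_1]\times\dots\times[1;n_d]$ in which related points differ by at
most one in each coordinate. It is a \emph{Moore image} if all such pairs of
distinct points are related. A \emph{slice} is obtained by fixing the
coordinate along a longest side. It has at most $n^{1-1/d}$
points.\closedefi
\end{defi}

Thus two-dimensional Moore images are those with 8-adjacency. The usual 4-,
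8-, 6- and 26-adjacencies all give symmetric images.

We use the following descriptions of the three bisimilarities. Their
agreement with the definitions by interiors and by compatible paths is
proved in Sections~4 and~5 of~\cite{CLMV25}, where it is also shown that all
three are equivalence relations.

\begin{defi}[Bisimilarities]\label{def:bis}
Let $B$ be a symmetric relation that only relates points of equal colour,
and let $C$ assign a set of points to each point. Consider the following
conditions, for all $xBy$ and all $x'\in C(x)$:
\begin{enumerate}
\item[(S)] there is $y'\in C(y)$ with $x'By'$;
\item[(T)] there are $k\ge0$ and $y=y_0,\dots,y_k$ with $x'By_k$, such that
  $y_{i+1}\in C(y_i)$ and $xBy_i$ for all $i<k$.
\end{enumerate}
\emph{CM-bisimilarity} is the largest $B$ satisfying (S) for $\CB$.
\emph{CMC-bisimilarity} is the largest $B$ satisfying (S) for both $\CF$
and $\CB$. \emph{CoPa-bisimilarity} is the largest $B$ satisfying (T) for
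both $\CF$ and $\CB$. \emph{Divergence-blind stuttering equivalence} is the
largest $B$ satisfying (T) for $\CF$. On a coloured graph, $\sim$ denotes
the largest $B$ satisfying (S) when $C(x)$ is the set of neighbours
of~$x$.\closedefi
\end{defi}

To \emph{minimise} a model is to list its equivalence classes one after
another, and then the pairs of classes that contain $R$-related points.

Algorithms are deterministic. They have random access to a read-only input
and write their output to a stream that they cannot read. \emph{Memory}
means the number of bits of working storage. Anything that is computable
from the input in logarithmic space can be treated as part of the input, by
recomputing each bit when it is requested. This costs a polynomial factor in
time and $O(\log n)$ additional bits. P-completeness refers to
logarithmic-space reductions. All the relations of Definition~\ref{def:bis}
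are decidable in polynomial time~\cite{PT87,GJKW17,CGL26}, so in each case
only hardness needs proof.

Our algorithm relies on two known results.

\begin{thm}[\cite{Rei08}]\label{thm:reingold}
Whether two vertices of a graph are connected is decidable in logarithmic
space.
\end{thm}

\begin{thm}[\cite{INP13}]\label{thm:imai}
There is a constant $\gamma<1$ with the following property. Given a planar
graph with $m$ vertices, one can compute, in polynomial time and with memory
$\sqrt m\log^{O(1)}m$, a set of $O(\sqrt m)$ vertices whose removal leaves
components of at most $\gamma m$ vertices.
\end{thm}

A \emph{zone} of a symmetric model is a maximal connected set of points of
one colour. The \emph{zone graph} has the zones as vertices, with their
colours, and joins distinct zones that contain adjacent points. By
Theorem~\ref{thm:reingold} it is computable in logarithmic space, each zone
being named by its least point.

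\begin{lem}\label{lem:zones}
Two points of a symmetric model are CoPa-bisimilar if and only if their
zones are related by $\sim$ in the zone graph.
\end{lem}

\begin{proof}
(\emph{if}) Let $xBy$ mean that the zones of $x$ and $y$ are related
by~$\sim$. We check (T) for $\CF=\CB$. If $x'$ lies in the zone of $x$, take
$k=0$. Otherwise the zone of $y$ is adjacent to a zone $Z$ that is
$\sim$-related to the zone of $x'$. Walk inside the zone of $y$ to a point
adjacent to $Z$, and step into $Z$.

(\emph{only if}) By the first part, all points of a zone are CoPa-bisimilar.
So CoPa-bisimilarity induces an equivalence on zones. Let $Z$ and $Z'$ be
equivalent, and let $x\in Z$ be adjacent to $x'\notin Z$. Apply (T) to any
$y\in Z'$. Since $x'$ and $x$ differ in colour, $k\ge1$. The points
$y_0,\dots,y_{k-1}$ have the colour of $x$, so they lie in $Z'$. Hence the
zone of $y_k$ is adjacent to $Z'$ and equivalent to the zone of~$x'$. This
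is (S).
\end{proof}

\section{Summaries of Local Refinements}\label{sec:summaries}

In this section we isolate the properties of bisimilarity that the algorithm
uses, and we describe the data that it stores. We consider a class of
inputs. Each input has length polynomial in a parameter $n$ and determines,
in logarithmic space, a graph $G$ whose vertices are numbers in $[1;n]$.

\begin{defi}[Local refinement]
A \emph{local refinement} assigns to each input a sequence of equivalence
relations
\[
{\equiv_0}\supseteq{\equiv_1}\supseteq\dots\supseteq{\equiv_n}
\]
on the vertices of $G$, where $\equiv_0$ relates all vertices. Moreover,
there must be a logarithmic-space \emph{step procedure} that decides
$x\equiv_{t+1}y$ with an oracle for $\equiv_t$, which it queries only on
vertices of $N[x]\cup N[y]$.\closedefi
\end{defi}

\begin{lem}\label{lem:local}
CM- and CMC-bisimilarity are each the relation $\equiv_n$ of a local
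refinement on the graph of the model. The same holds for $\sim$ on a
coloured graph.
\end{lem}

\begin{proof}
Let $x\equiv_{t+1}y$ hold if $x\equiv_t y$, the colours of $x$ and $y$
agree, and $C(x)$ and $C(y)$ meet the same $\equiv_t$-classes for each
relevant $C$. Nested loops over $C(x)$ and $C(y)$ give the step procedure.
By induction, every $\equiv_t$ contains the bisimilarity in question. There
are at most $n$ classes, so ${\equiv_t}={\equiv_{t+1}}$ for some $t<n$. From
then on the sequence is constant, and its value respects colours and
satisfies~(S).
\end{proof}

Fix a local refinement. We want to compute it inside a set $U$, storing
information only about a set $D$ that surrounds $U$.

\begin{defi}[Window]
A \emph{window} is a pair $(U,D)$ of disjoint sets of vertices such that
$N[x]\subseteq U\cup D$ for every $x\in U$. The \emph{candidates} of
$y\in D$ are the vertices of $U$ and the vertices of $D$ that are smaller
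than $y$.\closedefi
\end{defi}

\begin{defi}[Summary]
Let $t\in[0;n]$. A \emph{$t$-summary} of a window $(U,D)$ records two items
for each $y\in D$:
\begin{enumerate}
\item $\level(y)$, the largest $r\in[1;t]$ such that $y$ is
  $\equiv_r$-equivalent to one of its candidates, or $0$ if there is no
  such $r$;
\item if $\level(y)>0$, a candidate $\link(y)$ with
  $y\equiv_{\level(y)}\link(y)$.
\end{enumerate}
For $r\in[1;t]$ and $x\in U\cup D$, define
\[
\rt_r(x)=\begin{cases}
\rt_r(\link(x))&\text{if $x\in D$ and $\level(x)\ge r$,}\\
x&\text{otherwise.}
\end{cases}
\]
This recursion ends, since links lead into $U$ or to smaller
vertices.\closedefi
\end{defi}

A summary occupies $O(|D|\log n)$ bits, however large $U$ and $t$ are.

\begin{exa}
Let $U=\{u,v\}$ and $D=\{y_1,y_2\}$ with $y_1<y_2$. Suppose that $\equiv_1$
relates all four vertices, that $\equiv_2$ separates only $u$ from the
others, and that $\equiv_3$ has the classes $\{u\}$, $\{v\}$ and
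$\{y_1,y_2\}$. The $3$-summary links $y_1$ to $v$ at level~$2$, and $y_2$ to
$y_1$ at level~$3$. Hence $\rt_2(y_2)=v$ and $\rt_3(y_2)=y_1$. In round~$2$
a question about $y_2$ becomes a question about~$v$. In round~$3$ the
summary shows that $y_2$ is equivalent to no vertex of $U$.
\end{exa}

The next lemma reduces every comparison in a window to one inside $U$.

\begin{lem}\label{lem:read}
Given a $t$-summary of $(U,D)$, let $r\in[1;t]$ and $x,y\in U\cup D$. Then
$x\equiv_r y$ if and only if $\rt_r(x)$ and $\rt_r(y)$ are equal, or both
lie in $U$ and are $\equiv_r$-equivalent.
\end{lem}

\begin{proof}
The relations are nested, so a link of level at least $r$ joins
$\equiv_r$-equivalent vertices. Hence each vertex is $\equiv_r$-equivalent
to its root, and $x\equiv_r y$ holds exactly when the roots are equivalent.
Suppose that the roots are distinct and not both in $U$. Then one of them,
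say $z$, lies in $D$ and has the other as a candidate. As $z$ is a root,
$\level(z)<r$. So $z$ is not $\equiv_r$-equivalent to any of its candidates.
\end{proof}

A summary can also be carried forward without knowledge of earlier rounds.

\begin{lem}\label{lem:advance}
A $t$-summary with $t<n$ becomes a $(t+1)$-summary when the following is
done for each $y\in D$. If $y\equiv_{t+1}z$ for some candidate $z$, set
$\level(y)=t+1$ and $\link(y)=z$. Otherwise leave the entry of $y$
unchanged.
\end{lem}

\begin{proof}
In the first case the level has its largest permitted value and $z$
witnesses it. In the second case, allowing $r=t+1$ does not change the
maximum that defines the level.
\end{proof}

\section{Bisimilarity in Small Memory}\label{sec:algorithm}

We first explain how a set of vertices is cut into pieces, and then give the
recursive procedure. Large sets of vertices are never stored. They are
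accessed through membership tests.

\begin{defi}[Separator routine]
Let $s\ge1$ depend on the input. A \emph{separator routine of size $s$}
receives the input and a membership oracle for a non-empty set $U$ of
vertices. It returns a set $S\subseteq U$ with $|S|\le s$ such that every
component of $G[U\setminus S]$ has at most $\gamma|U|$ vertices, for a
constant $\gamma<1$. It runs in polynomial time with memory
$s\log^{O(1)}n$.\closedefi
\end{defi}

\begin{lem}\label{lem:routines}
\mbox{}
\begin{enumerate}
\item Graphs of planar models and zone graphs of symmetric planar models
  have a separator routine of size $O(\sqrt n)$.
\item Graphs of images and zone graphs of symmetric images have a separator
  routine whose size is that of a slice.
\end{enumerate}
\end{lem}

\begin{proof}
(1) A zone graph arises by contracting edges, which preserves planarity. In
both cases, apply Theorem~\ref{thm:imai} to $G[U]$.

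(2) In both cases the vertices are disjoint connected sets of pixels. Number
the slices in order. Let $c$ be the first slice such that at most $|U|/2$
members of $U$ lie entirely after it. If $c>1$, more than $|U|/2$ members
lie entirely after slice $c-1$. So in any case at most $|U|/2$ members lie
entirely before slice $c$. Let $S$ consist of the members that meet
slice~$c$. Every other member lies entirely on one side of it, and members
on opposite sides are not adjacent. All this is computable in logarithmic
space.
\end{proof}

\begin{lem}\label{lem:divide}
Suppose there is a separator routine of size $s$, and let $2\le h\le4n$.
Given an oracle for a non-empty set $U$, one can compute, in polynomial time
and with memory $hs\log^{O(1)}n$, a set $S\subseteq U$ of size
$O(hs\log n)$ with the following property. The set $U\setminus S$ is a
disjoint union of possibly empty sets $U_0,\dots,U_{h-1}$ such that
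\begin{enumerate}
\item no edge joins two different sets $U_i$;
\item $|U_i|\le 2|U|/h$ for every $i$;
\item membership in $U_i$ is decidable in logarithmic space with oracles for
  $U$ and $S$.
\end{enumerate}
\end{lem}

\begin{proof}
Start with $S=\emptyset$. While $G[U\setminus S]$ has a component with more
than $|U|/h$ vertices, apply the routine to that component and add the
result to $S$. Components are recognised and counted by
Theorem~\ref{thm:reingold}.

Assign generation $0$ to the components of $G[U]$, and generation $j+1$ to
those obtained by cutting a component of generation $j$. A component of
generation $j$ has at most $\gamma^j|U|$ vertices, so there are $O(\log n)$
generations. The components of one generation are disjoint, so fewer than
$h$ of them are cut. This bounds $|S|$.

Order the final components by their least vertices. For $x\in U\setminus S$,
let $p(x)$ be the total size of the components that precede the component
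of~$x$. Put $x$ in $U_i$ for $i=\lfloor h\,p(x)/|U|\rfloor$. Properties (1)
and (3) follow at once. On $U_i$ the function $p$ varies by less than
$|U|/h$, and the last component in $U_i$ has at most $|U|/h$ vertices. This
gives (2).
\end{proof}

Fix an integer $k\ge1$ and put $h=4\lceil n^{1/k}\rceil$.

\begin{defi}[The procedure $\Test$]\label{def:test}
The call $\Test(U,D,\sigma,t,x,y)$ expects a window $(U,D)$, a number
$t\in[1;n]$, a $t$-summary $\sigma$ of the window, and $x,y\in U$. It
proceeds as follows.
\begin{enumerate}
\item Compute and store the set $S$ of Lemma~\ref{lem:divide}. Put
  $D'=D\cup S$, and write $U_{ij}=U_i\cup U_j$ for $0\le i\le j<h$.
\item For all $i\le j$, create a table $\sigma_{ij}$ giving level $0$ to
  every vertex of $D'$.
\item For $r=0,\dots,t-1$, do the following. Make a copy of each
  $\sigma_{ij}$. Update the copy by the rule of Lemma~\ref{lem:advance} for
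  the window $(U_{ij},D')$, using $\New_r$ to decide $\equiv_{r+1}$. When
  all copies have been updated, let them replace the tables $\sigma_{ij}$.
\item Return $\Old_t(x,y)$.
\end{enumerate}
The two auxiliary tests take vertices $u,v\in U\cup D$.
\begin{itemize}
\item $\Old_r(u,v)$ returns true if $r=0$. Otherwise it picks $i\le j$ with
  $u,v\in U_{ij}\cup D'$ and computes $u'=\rt_r(u)$ and $v'=\rt_r(v)$ in
  $\sigma_{ij}$. If $u'=v'$ it returns true. If not, it returns
  $\Test(U_{ij},D',\sigma_{ij},r,u',v')$ when $u',v'\in U_{ij}$, and false
  otherwise.
\item $\New_r(u,v)$ computes $u'=\rt_{r+1}(u)$ and $v'=\rt_{r+1}(v)$ in the
  given summary $\sigma$. If $u'=v'$ it returns true. If not, and
  $u',v'\in U$, it runs the step procedure on $u',v'$ with $\Old_r$ as the
  oracle and returns its answer. Otherwise it returns false.\closedefi
\end{itemize}
\end{defi}

The two kinds of summary play different roles. The tables $\sigma_{ij}$
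describe the current round within $U\cup D$. The given summary $\sigma$
supplies the next round for the vertices of $D$, whose neighbours may lie
outside the window.

\begin{lem}\label{lem:correct}
If its arguments are as expected, $\Test(U,D,\sigma,t,x,y)$ terminates, and
it returns true exactly when $x\equiv_t y$.
\end{lem}

\begin{proof}
We use induction on $|U|$. By Lemma~\ref{lem:divide}, each $(U_{ij},D')$ is
a window and
\begin{equation}\label{eq:shrink}
|U_{ij}|\le 4|U|/h\le |U|/n^{1/k}<|U|.
\end{equation}
Any two vertices of $U\cup D$ lie in a common set $U_{ij}\cup D'$.

We show by induction on $r\le t$ that, after $r$ iterations of step~(3),
every $\sigma_{ij}$ is an $r$-summary of $(U_{ij},D')$ and $\Old_r$ decides
$\equiv_r$ on $U\cup D$. For $r=0$ both statements hold by definition.

Assume them for some $r<t$. If $u',v'\in U$, the step procedure only asks
about vertices of $N[u']\cup N[v']\subseteq U\cup D$. It therefore receives
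correct answers and decides $u'\equiv_{r+1}v'$. Since $r+1\le t$,
Lemma~\ref{lem:read} applies to $\sigma$ and shows that $\New_r$ decides
$\equiv_{r+1}$ on all of $U\cup D$. This set contains $D'$ and every
candidate in every window $(U_{ij},D')$. By Lemma~\ref{lem:advance}, the
updated tables are $(r+1)$-summaries.

Consequently, every recursive call made by $\Old_{r+1}$ has arguments as
expected. It is answered correctly by~\eqref{eq:shrink} and the outer
induction hypothesis. Lemma~\ref{lem:read}, applied to $\sigma_{ij}$, shows
that $\Old_{r+1}$ decides $\equiv_{r+1}$. The case $r=t$ proves the lemma.
\end{proof}

No separate base case is needed. When all the sets $U_{ij}$ are empty, the
procedure makes no recursive call.

\begin{thm}\label{thm:general}
Consider a local refinement on graphs that have a separator routine of
size~$s$. For every fixed $\eps\in(0,1]$, the relation $\equiv_n$ is
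decidable in time $n^{O(1/\eps)}$ with memory $O(s\,n^\eps)$.
\end{thm}

\begin{proof}
Put $k=\lceil4/\eps\rceil$. Call $\Test$ with $U$ the set of all vertices,
$D=\emptyset$, the empty summary and $t=n$. The answer is correct by
Lemma~\ref{lem:correct}. By~\eqref{eq:shrink}, a call at depth $j$ has
$1\le|U|\le n^{1-j/k}$. So the depth is at most~$k$.

\emph{Memory.} The set $U$ of a call is determined by the sets $S$ and the
pairs of indices held by the calls above it. By Lemma~\ref{lem:divide}(3),
membership in $U$ is decided by at most $k$ nested logarithmic-space
computations. This takes $O(k\log n)$ bits and time $n^{O(k)}$.

Each level of recursion adds $O(hs\log n)$ vertices to $D$, so
$|D'|=O(khs\log n)$ in every call. A call stores $D'$ and at most $2h^2$
tables of $O(|D'|\log n)$ bits. Its counters and its step procedure take
$O(\log n)$ further bits. The memory used to compute $S$ is released before
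any recursive call. At most $k+1$ calls are active at a time. The total is
\[
O(k^2h^3s\log^2 n)+hs\log^{O(1)}n .
\]
This is $O(s\,n^\eps)$, because $h^3=O(n^{3\eps/4})$.

\emph{Time.} A call performs at most $n$ iterations of step~(3), each with
at most $h^2n^2$ uses of $\New_r$. Each use makes polynomially many queries
to $\Old_r$. So a call performs $n^{O(1)}$ elementary steps, membership
tests and recursive calls, with an exponent that does not depend on $k$. The
total time is $n^{O(k)}$.
\end{proof}

We can now state our main result.

\begin{thm}\label{thm:main}
Fix $\eps\in(0,1]$. Consider CM-bisimilarity, CMC-bisimilarity or, for
symmetric models, CoPa-bisimilarity. One can decide this relation, and
minimise a model with respect to it, in time $n^{O(1/\eps)}$ and with memory
\begin{enumerate}
\item $O(n^{1/2+\eps})$ for planar models;
\item $O(s\,n^\eps)$ for $d$-dimensional images with slices of $s$ points,
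  and hence $O(n^{1-1/d+\eps})$ for all $d$-dimensional images.
\end{enumerate}
\end{thm}

\begin{proof}
For the decision problem, combine Theorem~\ref{thm:general} with
Lemmas~\ref{lem:local} and~\ref{lem:routines}. For CoPa-bisimilarity, work
on the zone graph and use Lemma~\ref{lem:zones}.

To minimise, go through the points in order. Whenever a point is equivalent
to no smaller point, output all points equivalent to it. Then, for each pair
of such least points, search for an $R$-related pair of points equivalent to
them. This needs polynomially many tests and $O(\log n)$ further bits.
\end{proof}

\begin{rem}
Theorem~\ref{thm:general} does not depend on the particular step procedure.
In colour refinement, one requires equally many neighbours in each class,
which logarithmic counters can check. So the stable partition of a planar
graph under colour refinement is also computable in polynomial time with
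memory $O(n^{1/2+\eps})$. The same holds for strong bisimilarity of planar
transition systems over a fixed set of actions.
\end{rem}

\section{Lower Bounds for Images and Planar Models}\label{sec:lower}

One might suspect that Theorem~\ref{thm:main} holds because bisimilarity is
an easy problem in low dimensions. In this section we show that it is
P-complete there. Circuits have fan-in at most two and constant inputs, and
they are listed in topological order with the output last. We count the
inputs as gates, and assume that the output is not an input. Evaluating
monotone circuits is P-complete, and so is evaluating planar circuits with
negation~\cite{Gol77}.

\begin{lem}\label{lem:picture}
From a monotone circuit with $m$ gates one can compute, in logarithmic
space, a two-dimensional Moore image with $O(m^2)$ pixels and eight colours,
together with two pixels that are CoPa-bisimilar exactly when the output of
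the circuit is false.
\end{lem}

\begin{proof}
We first describe the gates by \emph{triples}, each of which has a type. A
gate $g=a\wedge b$ gives the triple $(a,b,g)$ of type~$3$. A gate
$g=a\vee b$ gives $(a,a,g)$ of type~$3$ and $(b,b,g)$ of type~$4$. Call a
position of a triple true or false according to the value of its gate. Two
facts follow from the truth tables:
\begin{enumerate}
\item[(a)] no triple has exactly one false position;
\item[(b)] every true gate that is not an input is the third entry of a
  triple whose first two positions are true.
\end{enumerate}

The image has two vertical lines $g_0,g_1$ for each gate $g$. For each
triple it has four horizontal lines, indexed by the vectors
$(i_1,i_2,i_3)\in\{0,1\}^3$ of even sum. For the triple $(a,b,g)$, the line
$(i_1,i_2,i_3)$ carries three \emph{marks}. It has a mark of colour~$1$
where it crosses $a_{i_1}$, a mark of colour~$2$ where it crosses
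$b_{i_2}$, and a mark coloured by the type of the triple where it
crosses~$g_{i_3}$. Every crossing is drawn as the tile
\[
\begin{array}{|cccccc|}
\hline
\cdot&\cdot&V&\cdot&\cdot&\cdot\\
\cdot&\cdot&V&\circ&\cdot&\cdot\\
\cdot&\ast&V&H&H&\cdot\\
H&H&H&V&\cdot&H\\
\cdot&\cdot&\cdot&V&\cdot&\cdot\\
\cdot&\cdot&V&\cdot&\cdot&\cdot\\
\hline
\end{array}
\]
in which dots are background. A mark of colour~$2$ occupies the pixel
$\circ$, and any other mark occupies the pixel $\ast$. No pixel is claimed
twice, since $a\ne g$. If $\circ$ or $\ast$ is not used, it is background.
For each true input $g$, the line $g_1$ has a special colour $V'$ instead
of~$V$. Finally, add one column of background on the left.

Each line is a zone, and so is each mark. The background is a single zone.
Indeed, in each tile its upper right, lower right and lower left parts are
joined diagonally. Its two left parts touch the right parts of the tile on
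the left, or the added column. In the zone graph, the background is adjacent
to every other zone, and every vertical line is adjacent to every horizontal
line. Each mark is adjacent to its own two lines, and there are no other
edges. By Lemma~\ref{lem:zones}, it suffices to show that $g_0\sim g_1$
exactly when $g$ is false.

\emph{False gates.} Let $B$ be the least equivalence on zones that relates
\begin{itemize}
\item $g_0$ and $g_1$, for each false gate $g$;
\item horizontal lines of the same triple whose indices agree at all true
  positions;
\item marks of the same colour on related horizontal lines.
\end{itemize}
This relation respects colours. We check (S). Steps to the background, and
steps from a line to a line, are matched by a step to the same zone. Related
horizontal lines carry related marks. Related marks lie on related
horizontal lines and on related vertical lines. It remains to consider a
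step from $g_i$ to a mark, where $g$ is false. The mark belongs to a false
position of a triple. By~(a), the triple has another false position. Flip
the index of the horizontal line of the mark at these two positions. The
result is a related horizontal line, which has a mark of the same colour
on~$g_{1-i}$. Hence $B\subseteq{\sim}$.

\emph{True gates.} We show $g_0\not\sim g_1$ by induction along the circuit.
For an input, the colours differ. Otherwise take a triple $(a,b,g)$ as
in~(b), of type $\kappa$, and suppose $g_0\sim g_1$. The line $(0,0,0)$ of
this triple has a mark of colour $\kappa$ on $g_0$, so some mark of colour
$\kappa$ on $g_1$ is bisimilar to it. No other triple puts such marks
on~$g_1$. As a mark is adjacent to only one horizontal line, the line
$(0,0,0)$ is bisimilar to the line $(1,0,1)$ or $(0,1,1)$ of the same
triple. In the first case, their unique marks of colour~$1$ are bisimilar,
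and so $a_0\sim a_1$. In the second case, the marks of colour~$2$ give
$b_0\sim b_1$. Both contradict the induction hypothesis.
\end{proof}

\begin{thm}\label{thm:images}
CoPa-bisimilarity is P-complete on two-dimensional Moore images with eight
colours. If it is decidable there in polynomial time with memory
$O(n^{1/2-\delta})$, where $0<\delta<1/2$, then Boolean circuits with $m$
gates can be evaluated in polynomial time with memory $O(m^{1-2\delta})$.
\end{thm}

\begin{proof}
The first statement follows from Lemma~\ref{lem:picture}. For the second,
make the circuit monotone by computing every gate together with its
negation. This takes logarithmic space and doubles the number of gates. Then
apply the lemma, which gives $n=O(m^2)$.
\end{proof}

Memory about $\sqrt m$ does suffice to evaluate circuits when time is not
restricted~\cite{Wil25,Sha25}. We know of no algorithm that achieves
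$m^{1-\Omega(1)}$ in polynomial time.

The image above lets lines cross, which a planar model cannot do. For planar
models we use a different reduction, in which the class of a single vertex
represents the value of a gate.

\begin{thm}\label{thm:planar}
CM-, CMC- and CoPa-bisimilarity are P-complete on symmetric planar models
with four colours.
\end{thm}

\begin{proof}
In the model that we construct, adjacent points have different colours. Then
all zones are single points, and a step to a neighbour cannot be matched by
standing still. So the three relations coincide with $\sim$.

\emph{The circuit.} Take a planar circuit. By De Morgan's laws we may assume
that each gate other than an input is the disjunction of its incoming wires.
Here a \emph{positive} wire carries the value of its source, and a
\emph{negative} wire carries its negation. Place the inputs on level $0$ and
the other gates on levels $1,\dots,t$ in topological order. Subdivide the
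wires so that each goes up by one level.

We make two additions. First, give each wire a second target: a new gate
with no other incoming wire. Next, attach a \emph{tail} to each gate $x$
present so far whose level is $i<t$. The tail has gates $p_j,q_j$ on each
level $j\in[i+1;t]$. It has a positive wire from $x$ to $p_{i+1}$ and a
negative wire from $x$ to $q_{i+1}$. For $i<j<t$, it has positive wires from
$p_j$ to $p_{j+1}$ and from $q_j$ to $q_{j+1}$, and negative wires from
$p_j$ to $q_{j+1}$ and from $q_j$ to $p_{j+1}$. Every $p_j$ has the value
of $x$, and every $q_j$ has the opposite value. Therefore:
\begin{enumerate}
\item[(a)] every gate below level $t$ is the source of a positive wire and
  of a negative wire;
\item[(b)] every wire has a target whose value is the value that the wire
  carries.
\end{enumerate}
Regard both gates and wires as vertices, with each wire adjacent to its
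source and its targets.

\emph{The reference graph.} Let $Q$ have vertices $T_i,F_i$ for $i\le t$,
and $A_i,B_i,C_i$ for $i<t$. Its edges are given by the following table.
\[
\begin{array}{c|l|l}
\text{vertex}&\text{lower neighbours}&\text{upper neighbours}\\\hline
A_i&T_i&T_{i+1},\ F_{i+1}\\
B_i&T_i,\ F_i&T_{i+1}\\
C_i&F_i&T_{i+1},\ F_{i+1}
\end{array}
\]
Give height $2i$ to $T_i$, $F_i$ and the gates of level $i$. Give height
$2i+1$ to $A_i,B_i,C_i$ and the wires leaving level $i$. Colour each vertex
by its height modulo~$3$, except that $T_0$ and the true inputs get a fourth
colour. The colours thus tell lower neighbours from upper ones.

We have $T_i\not\sim F_i$ for every $i$. For $i=0$ the colours differ. If it
holds for $i$, then $B_i$ is bisimilar to neither $A_i$ nor $C_i$, since
only $B_i$ has two inequivalent lower neighbours. So $F_{i+1}$ cannot match
the step from $T_{i+1}$ to $B_i$.

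\emph{The model.} To \emph{anchor} a vertex at $q\in Q$ is to add a fresh
copy of $Q$ and join the vertex to $q$ in that copy. Anchor every gate of
level $i+1$ at $A_i$ and at $C_i$. Anchor every wire leaving level $i$ at
$T_{i+1}$. Also anchor it at $F_i$ if it is positive, and at $T_i$ if it is
negative. The resulting graph $G$ is computable in logarithmic space.

To see that $G$ is planar, recall that gluing planar graphs along a vertex
or an edge preserves planarity. Add the edges $p_jq_j$ to a tail. It then
consists of a triangle and copies of $K_4$, glued along edges. Likewise, add
the edges $T_iF_i$ to $Q$. It then consists of pieces glued along these
edges. Each piece is the cycle $A_iT_iF_iC_iF_{i+1}$ together with the
adjacent vertices $B_i$ and $T_{i+1}$. These two are joined to the disjoint
arcs $T_iF_i$ and $C_iF_{i+1}A_i$ of the cycle, so the piece is planar.
Finally, $G$ arises from the subdivided circuit by attaching these planar
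graphs and single edges at vertices.

\emph{Correctness.} Define $\pi\colon G\to Q$ as follows. On each copy of
$Q$ it is the natural isomorphism. It sends a gate of level $i$ to $T_i$ if
the gate is true, and to $F_i$ otherwise. It sends a wire leaving level $i$
to $B_i$ if the wire carries true. Otherwise it sends the wire to $A_i$ if
it is negative, and to $C_i$ if it is positive. The map preserves colours,
and by the table it preserves edges.

We claim that $\pi$ maps the neighbours of each vertex $v$ \emph{onto} the
neighbours of $\pi(v)$. This is clear in the copies of $Q$. A gate obtains
its upper neighbours from~(a). A gate of level $i+1$ obtains $A_i$ and $C_i$
from its anchors and, if it is true, $B_i$ from an incoming wire. A wire
leaving level $i$ obtains its lower neighbours from its source and its lower
anchor. It obtains $T_{i+1}$ from its upper anchor and, if it carries false,
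$F_{i+1}$ from~(b).

It follows that $v\sim\pi(v)$, in the disjoint union of $G$ and $Q$, for
every $v$. Since $T_t\not\sim F_t$, the output gate is true exactly when it
is bisimilar to $T_t$ in one of the copies of $Q$.
\end{proof}

Our last result on images is unconditional. It shows that the memory bound
of Theorem~\ref{thm:main} cannot be combined with the almost linear running
time of partition refinement. We use a theorem of Beame~\cite{Bea91}: a
branching program that reads $m$ integers from $[1;m]$ and outputs those
occurring exactly once, in time $T$ and space $S$, satisfies
$TS=\Omega(m^2)$. This applies in particular to algorithms in our sense.

\begin{prop}\label{prop:tradeoff}
Suppose an algorithm lists, one after another, the CoPa-classes of
two-dimensional Moore images with eight colours and at most $n$ pixels, in
time $T$ and with memory $S\ge\log n$. Then $TS=\Omega(n^2/\log^2n)$.
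\end{prop}

\begin{proof}
Given $m$ integers from $[1;m]$, write each with
$\ell=\lceil\log_2(m+1)\rceil$ bits. Draw the integer $b_1\dots b_\ell$ as a
horizontal strip of pixels. The strip begins with a \emph{head} of a special
colour, followed by pixels of colours $(b_j,\,j\bmod3)$ for
$j=1,\dots,\ell$. Stack the strips, separated and surrounded by background.
The image has $O(m\log m)$ pixels, and each pixel depends on at most one of
the integers.

Exchanging two equal strips is an automorphism of the zone graph. On the
other hand, the only path from a head along which the second components of
the colours read $1,2,0,1,\dots$ runs along its own strip. Hence two heads
are CoPa-bisimilar exactly when their integers are equal. Run the algorithm
on this image. Whenever it lists a class consisting of a single head, output
the corresponding integer. This makes $O(T)$ queries to the integers and
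uses $O(S)$ bits, so Beame's theorem gives the bound.
\end{proof}

\section{Stuttering Equivalence without Symmetry}\label{sec:dbs}

CoPa-bisimilarity is the two-way form of divergence-blind stuttering
equivalence, which we denote by $\approx$ in this section. It is natural to
ask whether the bound of Theorem~\ref{thm:general} extends to $\approx$ on
directed structures. The obstacle is that a point can inherit, by a single
stuttering step, all the moves of another point. One separator vertex can
then answer any number of independent membership questions.

\begin{thm}\label{thm:dbs}
Divergence-blind stuttering equivalence is P-complete on models with four
colours whose graphs are planar and have path-width at most three.
\end{thm}

\begin{proof}
Take a monotone circuit with gates $1,\dots,m$, and describe it by
\emph{rules} $(j,A)$. A true input $j$ has the rule $(j,\emptyset)$, and a
false input has none. A gate $j=a\wedge b$ has the rule $(j,\{a,b\})$. A
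gate $j=a\vee b$ has the rules $(j,\{a\})$ and $(j,\{b\})$. A gate $j$ is
true exactly when it has a rule $(j,A)$ in which all members of $A$ are
true.

The model has a \emph{hub} $z$ of colour $0$. It is built from two kinds of
parts, of which a fresh copy is made at every use.
\begin{itemize}
\item An \emph{entry for $(j,A)$} is a directed path
  $e_1\to\dots\to e_j\to v$. The points $e_i$ have the colours $1,2,1,\dots$
  in turn, and $v$ has colour~$3$. The successors of $v$ are $z$ and a test
  for each $a\in A$.
\item A \emph{test for $a$} is a point of colour $0$. Its successors are $z$
  and the first point of an entry for $(a,\emptyset)$.
\end{itemize}
The successors of $z$ are the first points of entries, one for each rule. We
add one further test for the output gate. The construction takes logarithmic
space.

Deleting $z$ from the graph leaves a forest, so the graph is planar. Each
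tree of this forest becomes a union of paths when at most one more point is
deleted. Hence the path-width is at most three. We claim that a test $x$ for
$a$ satisfies $x\approx z$ exactly when $a$ is true.

(\emph{if}) Call an entry for $(j,A)$ \emph{good} if all members of $A$ are
true. Let $B$ be the following equivalence. One class consists of $z$ and
all tests for true gates. For each $j$, corresponding points on the paths of
the good entries for pairs $(j,A)$ are related. All other classes are
singletons.

We check (T). Along good entries, steps are matched one for one. The last
point of a good entry has $z$ as a successor, and all its successors are in
the class of $z$. Now consider that class. Each member is $z$ or has a step
to $z$, so it can match every step of $z$. A step from a test to $z$ is
matched by standing still. A step from a test for a true gate $a$ into its
entry for $(a,\emptyset)$ is matched by going through $z$ into the good
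entry of a rule for $a$. Hence $B\subseteq{\approx}$.

(\emph{only if}) We use induction on $a$. Suppose $x\approx z$, and consider
the step from $x$ into its entry for $(a,\emptyset)$. No successor of $z$
has colour~$0$. So the step is matched by one from $z$ into the entry of a
rule $(j,A)$. Consecutive points of an entry have different colours, so the
two entries must be matched point by point. It follows that $j=a$ and that
their last points are equivalent. The only successor of the last point of
the entry for $(a,\emptyset)$ is $z$. Hence the tests for all $b\in A$ in
the other entry are equivalent to $z$. By induction these gates are true,
and so $a$ is true.
\end{proof}

\begin{rem}
Graphs of path-width at most three have a separator routine of size four: a
suitable set exists inside some bag, and it can be found by trying all sets
of at most four vertices. Suppose that $\approx$ obeyed the bound of
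Theorem~\ref{thm:general} on these graphs. By Theorem~\ref{thm:dbs}, every
problem in P would then be decidable in polynomial time with memory
$O(N^\eps)$ on inputs of length $N$, for every $\eps>0$. This is why our
algorithm treats symmetric models through their zone graphs and does not
pass through a general algorithm for stuttering equivalence.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

We have shown that images and planar closure models can be minimised in
polynomial time with little more memory than is needed for one separator.
The result covers CM- and CMC-bisimilarity, and CoPa-bisimilarity on
symmetric models. It rests on the fact that one link and one level per
boundary point are enough to replay all rounds of a refinement inside a
piece. For CoPa-bisimilarity on two-dimensional Moore images, a smaller
exponent would give a new result on the evaluation of general circuits.

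Two questions remain open. The first concerns CoPa-bisimilarity on
non-symmetric models. Lemma~\ref{lem:zones} is not available there, and the
reduction of Theorem~\ref{thm:dbs} does not respect backward paths, so
neither of our arguments decides this case. The second concerns time.
Proposition~\ref{prop:tradeoff} leaves room for minimising a two-dimensional
image with memory about $\sqrt n$ in time about $n^{3/2}$, which is far
below the running time obtained here.

\end{document}
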